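# The Sample Complexity of Length Optimization in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiyani, Pappas and Hassani described the shortest prediction sets that are valid under a $d$-dimensional class of covariate shifts, and left open whether this length can be attained from finite data. We show that the two goals conflict, and we determine the exchange rate. When competing with a class of prediction sets of VC dimension $V\ge d$, the worst-case number of samples needed for excess length $\varepsilon$ and coverage error $\eta\le\varepsilon$ is of order
$$\frac{V}{\varepsilon^2}+\frac{d}{\varepsilon\eta}.$$
The second term is sharp up to constants, and the first up to $\log^2(1/\varepsilon)$. The upper bound needs neither realizability nor smoothness. Exact coverage is compatible with uniformly vanishing excess length if and only if the features defining the shifts take finitely many values. Its cost is then governed by the largest Lebesgue constant of the shift class. For group-conditional coverage, this cost is polynomial for two categorical attributes, exponential for three, and $k^{(1/2+o(1))k}$ for $k$ binary attributes.

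## 1 Introduction

Let $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ be i.i.d. from an unknown distribution $\mathcal D$. Conformal prediction uses the first $n$ pairs to build a set $\hat C(X_{n+1})$ that contains $Y_{n+1}$ with probability $1-\alpha$. No informative distribution-free method can do this conditionally on every value of a continuous covariate [3, 4]. A standard compromise [2] fixes a $d$-dimensional linear space $\mathcal F$ of covariate shifts and requires
$$\mathbb E\Big[f(X_{n+1})\big\{\mathbf 1[Y_{n+1}\in\hat C(X_{n+1})]-(1-\alpha)\big\}\Big]=0\qquad\text{for all }f\in\mathcal F.\tag{1}$$
Marginal and group-conditional coverage are special cases.

Many procedures satisfy (1), and their sets can differ greatly in size. Kiyani, Pappas and Hassani [1] proposed to minimize expected length subject to (1), and solved the population problem by duality. For finite samples they bounded the coverage error of their algorithm, CPL, by a term of order $n^{-1/2}$ that grows with the complexity of the hypothesis class. They posed finite-sample length optimality as an open problem. In contrast, the method of Gibbs, Cherian and Candès [2] has coverage error $O(d/n)$, or zero after randomization, but does not optimize length. One would expect that the strengths of the two methods can be combined. *How accurately can one procedure satisfy (1) while approaching the optimal length?*

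A small example shows why they cannot be combined in general.

**Example.** Let $\mathcal X=[0,1]$ and $\mathcal F=\mathrm{span}\{1,x\}$. Put about half of the covariate mass at $0$, about half at a small value $t$, and mass $p_1\asymp t$ at $1$. Suppose that the shortest valid sets always cover the label at $x=1$. The constraint for $f(x)=x$ then fixes their coverage at $x=t$ to be
$$1-\alpha-\frac{\alpha\,p_1}{t\,\Pr(X=t)}.$$
Three observations follow; Appendix C makes them rigorous.

(i) The right set for half of the population depends on the *relative* size of the rare mass $p_1$, which $n$ samples determine only to accuracy $(nt)^{-1/2}$.

(ii) A coverage error of $\eta$ can absorb a relative error of only $\eta/t$. The rest is paid for in excess length $\varepsilon$, so $\varepsilon+\eta/t\gtrsim(nt)^{-1/2}$.

(iii) A distribution-free method must handle every $t$. Taking $t=\eta/\varepsilon$ gives $\varepsilon\eta\gtrsim1/n$.

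**Contributions.** We prove that the worst-case frontier between coverage error and excess length is $\varepsilon\eta\asymp d/n$ (Theorem 1). Thus no method with the usual $O(d/n)$ conformal guarantee is uniformly length-optimal in general, whatever score it uses. This remains true when the distribution of $Y$ given $X$ is known.

We characterize the shift classes for which exact coverage and length optimality are compatible. For each such class we determine the cost of exactness up to a factor $d^2$ (Theorem 2). For overlapping groups this cost can be superexponential (Corollary 3).

We also give an algorithm that attains the frontier (Theorem 4). It competes with any VC class of prediction sets under any distribution. The complexity of that class does not enter its coverage error.

**Further Related Work.**

**Length under one coverage constraint.** Finite-sample efficiency bounds under marginal coverage appear in [5, 6]. The exactly optimal valid procedure is known for marginal coverage [8, 9], and for one known shift with length measured under that shift [10]. Ohn [7] gives nonparametric rates for highest-density sets. The conflict studied here is absent for marginal coverage.

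**Conditional coverage.** The guarantees of [2, 11, 12, 14] control coverage, but not the distance to the shortest valid sets. The lower bounds of Areces et al. [13] concern coverage conditional on the calibration sample. We average over that sample, as in (1), so zero error is attainable if length is ignored.

**Constrained stochastic optimization.** Reciprocal trade-offs between cost and constraint violation are familiar from drift-plus-penalty control [15]. Aggarwal [16] proves a regret–violation lower bound for online learning with noisy constraints, and Liu [17] studies the cost of a hard miscoverage quota in online conformal prediction. Our algorithm uses the Lagrangian of [1], best responses as in [18], projected gradient steps [19], and symmetric calibration on the augmented sample as in [2]. Our condition number is a variant of the circuit imbalance measure of linear programming [20].

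## 2 Problem Formulation

### 2.1 Preliminaries on coverage error and length

Fix $\alpha\in(0,1)$, and put $\tau=1-\alpha$ and $a=\min(\alpha,1-\alpha)$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $\alpha$. Suprema and selections follow the usual measurability conventions.

**Shifts.** Throughout, $\mathcal F=\{\langle\beta,\Phi(\cdot)\rangle:\beta\in\mathbb R^d\}$ is a $d$-dimensional space of bounded functions on $\mathcal X$ that contains the constants. We write $\|f\|_\infty=\sup_{x\in\mathcal X}|f(x)|$. The *coverage error* of a possibly randomized procedure is the supremum of the absolute value of the left side of (1) over $f\in\mathcal F$ with $\|f\|_\infty\le1$.

**Length.** The length of $A\subseteq\mathcal Y$ is $\nu(A)$, for a given probability measure $\nu$. This covers classification and bounded regression after normalization. We describe a randomized set map by its inclusion probabilities $\psi(x,y)\in[0,1]$, and identify a deterministic map $C$ with $\mathbf 1[y\in C(x)]$. Define
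$$L(\psi)=\mathbb E\int\psi(X,y)\,d\nu(y),\qquad e(f,\psi)=\mathbb E\big[f(X)\{\psi(X,Y)-\tau\}\big].$$
Up to sign, $L(\psi)-e(f,\psi)$ is the minimax objective of [1].

### 2.2 Problem Statement

Let $\mathcal C$ be a class of set maps whose graphs $\{(x,y):y\in C(x)\}$ have VC dimension at most $V\ge1$. The structured sets $\{y:S(x,y)\le h(x)\}$, $h\in\mathcal H$, of [1] qualify whenever $\mathcal H$ has pseudo-dimension at most $V$. Let $\mathcal C^+$ be $\mathcal C$ together with the constant maps $\emptyset$ and $\mathcal Y$.

> **Benchmark Problem:**
> $$L^*(\mathcal D)=\inf\big\{L(\psi):\ \psi\in\mathrm{conv}(\mathcal C^+),\ \ e(f,\psi)=0\ \text{ for all }f\in\mathcal F\big\}.$$

The choice $\psi\equiv\tau$ is always feasible. For structured sets, $L^*$ is at most the value of the Relaxed Primary Problem of [1], so our upper bounds apply to that value too. In our lower bounds, one member of $\mathcal C$ is optimal among *all* valid randomized set maps, so allowing mixtures plays no role there.

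The *excess length* of a procedure is $\mathbb E\,\nu(\hat C(X_{n+1}))-L^*(\mathcal D)$.

**Definition (Sample complexity).** Given $\mathcal F$ and $V$, let $N(\varepsilon,\eta)$ be the least $n$ with the following property. For every $(\mathcal Y,\nu)$ and every $\mathcal C$ as above, some procedure using $n$ samples has excess length at most $\varepsilon$ and coverage error at most $\eta$ under every $\mathcal D$. If there is no such $n$, set $N(\varepsilon,\eta)=\infty$.

## 3 Minimax Limits

In this section $0<\varepsilon\le a/5000$.

### 3.1 The Product Law

**Theorem 1.** *Let $0<\eta\le\varepsilon$.*

*(i) For every $\mathcal F$,*
$$N(\varepsilon,\eta)\lesssim\frac{(V+d)\log^2(1/\varepsilon)}{\varepsilon^2}+\frac d{\varepsilon\eta}.$$

*(ii) Let $\mathcal X$ be the probability simplex in $\mathbb R^d$, let $\Phi(x)=x$, and let $V\ge d\ge2$. Then*
$$N(\varepsilon,\eta)\gtrsim\frac V{\varepsilon^2}+\frac d{\varepsilon\eta}.$$

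*(iii) For every $\mathcal F$ with $d\ge2$ and $\Phi(\mathcal X)$ connected, $N(\varepsilon,\eta)\gtrsim1/(\varepsilon\eta)$ whenever $\eta\le\varepsilon/(2d)$.*

The class in (ii) describes soft group memberships, such as the output of a multinomial classifier. For this class, coverage error $O(d/n)$ forces a worst-case excess length bounded away from zero. Likewise, for fixed $d$ and $V$, excess length $O(n^{-1/2})$ forces coverage error $\Omega(n^{-1/2})$. Hence a coverage error of the order proved for CPL is necessary for root-$n$ length optimality, even after averaging over the calibration data.

**Remark 1.** The bounds $d/(\varepsilon\eta)$ and $1/(\varepsilon\eta)$, and all the lower bounds below, use benign instances:

- The score is $S(x,y)=y$ on $[0,1]$, and its conditional density is at most $8$.
- The optimal threshold belongs to $\mathcal H$.
- The procedure may be told $\mathcal D_{Y|X}$.

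Moreover, (ii) holds even if we only limit *under*coverage, and only for nonnegative shifts.

### 3.2 Exact Coverage: An Interpolation Perspective

Call $\mathbf x=(x_1,\dots,x_d)\in\mathcal X^d$ a *basis* if $\Phi(x_1),\dots,\Phi(x_d)$ are linearly independent. Its Lagrange functions $\ell_1,\dots,\ell_d\in\mathcal F$ are defined by $\ell_j(x_i)=\mathbf 1[i=j]$. Equivalently, $\Phi(x)=\sum_j\ell_j(x)\Phi(x_j)$. Set
$$\Lambda(\mathbf x)=\sup_{x\in\mathcal X}\sum_{j=1}^d|\ell_j(x)|,\qquad\kappa=\sup_{\text{bases }\mathbf x}\Lambda(\mathbf x).$$
Thus $\Lambda(\mathbf x)$ is the Lebesgue constant of interpolation at $\mathbf x$. For marginal coverage, and for groups that partition $\mathcal X$, we have $\kappa=1$.

**Theorem 2.** *For every $\mathcal F$,*
$$N(\varepsilon,0)\lesssim\frac{(V+d)\log^2(1/\varepsilon)+d^2\kappa}{\varepsilon^2}.$$
*If $\kappa>1$, then $N(\varepsilon,0)\gtrsim\kappa/\varepsilon^2$, even for $V=1$. Moreover, $N(\varepsilon,0)<\infty$ if and only if $\Phi(\mathcal X)$ is finite.*

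### 3.3 Consequences for Group-Conditional Coverage

Suppose that each covariate carries several categorical attributes, and that $\mathcal X$ contains every combination of their levels. Each level of each attribute defines a group. Let $\mathcal F$ be the span of the group indicators.

**Corollary 3.**

*(i) For two attributes with $k$ levels each, $\kappa\le2k-1$. Hence $N(\varepsilon,0)$ is polynomial in $k$, $V$ and $1/\varepsilon$.*

*(ii) For three attributes with $k+1$ levels each, or for $3k$ binary attributes,*
$$N(\varepsilon,\eta)\gtrsim\min\Big\{\frac{2^k}{\varepsilon^2},\ \frac1{\varepsilon\eta}\Big\}\qquad(0\le\eta\le\varepsilon).$$

*(iii) For $k$ binary attributes, $\kappa=k^{(1/2+o(1))k}$. Hence $N(\varepsilon,0)=k^{(1/2+o(1))k}$ for fixed $\varepsilon$ and $V$.*

By (ii), the trade-off requires neither continuous features nor exact coverage. It already appears with $O(\log(\varepsilon/\eta))$ overlapping groups.

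## 4 Finite Sample Setting: The Algorithm

Uniform convergence of the constraints over $\mathcal C$ would put $V$ into the term $d/(\varepsilon\eta)$. We avoid this by letting the algorithm see $\mathcal C$ only through best responses, which are learned on a separate sample.

The parameters are $\gamma\in(0,1/4]$, $\delta\in(0,1]$ and a tolerance $\eta\ge0$. For a large universal constant $A$, set
$$n_0=\Big\lceil\frac{A(V+d)\log^2(1/\gamma)}{\gamma^2}\Big\rceil,\qquad m=\Big\lceil\frac d{\gamma\delta}\Big\rceil,\qquad R=\frac6a,\qquad s=\frac R{\delta m}.$$
Split the data into samples $S_0,S_1,S_2,S_3$ of sizes $n_0,m,m,m-1$. Append the test point to $S_3$ as its $m$-th element. Write $P$ for expectation under $\mathcal D$, and $P_j$ for the empirical mean over $S_j$. For a probability measure $\mu$, define the norm
$$|f|_\mu=\mu|f|+\delta\|f\|_\infty.$$

**Best responses.** Attach an independent $Y'\sim\nu$ to each point of $S_0$. Let $J$ be the largest integer with $\gamma2^J\le1/2$. For $f\in\mathcal F$, put
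$$A_0=\{0<f\le1\},\qquad A_j=\{2^{j-1}<f\le2^j\}\quad(1\le j\le J).$$
Define $C_f(x)=\emptyset$ where $f(x)\le0$, and $C_f(x)=\mathcal Y$ where $f(x)>2^J$. On each $A_j$, let $C_f$ agree with a map $C\in\mathcal C^+$ that minimizes $P_0\varphi_{j,C}$, where
$$\varphi_{j,C}(x,y,y')=\mathbf 1[x\in A_j]\big(\mathbf 1[y'\in C(x)]+f(x)\mathbf 1[y\notin C(x)]\big).$$

**Geometry.** By John's theorem, $\mathcal F$ has a Euclidean norm with $\|f\|_\circ\le\|f\|_\infty\le\sqrt d\,\|f\|_\circ$. Define
$$\langle f,g\rangle_Q=P_1(fg)+\delta\langle f,g\rangle_\circ,\qquad\mathcal B=\{f\in\mathcal F:|f|_{P_1}\le R\}.$$
Let $r_x\in\mathcal F$ be the element with $\langle r_x,f\rangle_Q=f(x)$ for all $f\in\mathcal F$.

**Calibration.** Let $X_1,\dots,X_m$ be the covariates of $S_3$. If $\eta>0$, set $w_i=1$. If $\eta=0$, set
$$w_i=1+\frac m{d\,m_i},\qquad m_i=\min\big\{\#\{j:f(X_j)\ne0\}:\ f\in\mathcal F,\ f(X_i)\ne0\big\}.$$

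> **Calibration Problem for $c\in\{0,1\}^m$:** minimize $\theta\ge0$ over $\theta$ and $q\in[0,1]^m$, subject to
> $$|q_i-c_i|\le\theta w_i\ \text{ for all }i,\qquad\Big|\frac1m\sum_{i=1}^m f(X_i)(q_i-\tau)\Big|\le\eta\|f\|_\infty\ \text{ for all }f\in\mathcal F.$$

The point $\theta=1$, $q\equiv\tau$ is feasible. Among the optimal vectors $q$, we take the unique one of least Euclidean norm.

**Algorithm 1.**

1. Set $f_1=0$. For the points $(X_t,Y_t)$, $t=1,\dots,m$, of $S_2$, compute
$$\xi_t=\mathbf 1[Y_t\in C_{f_t}(X_t)]-\tau,\qquad f_{t+1}=\mathrm{Proj}_{\mathcal B}\big(f_t-s\,\xi_t\,r_{X_t}\big),$$
where the projection is in $\|\cdot\|_Q$.
2. For each $i=1,\dots,m$, draw $C_i$ independently and uniformly from $C_{f_1},\dots,C_{f_m}$. On $S_3$, record $c_i=\mathbf 1[Y_i\in C_i(X_i)]$ for $i<m$.
3. Solve the Calibration Problem with $c_m=0$ and with $c_m=1$. Call the solutions $q^0$ and $q^1$.
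4. Draw $U$ uniformly from $[0,1)$. At the test covariate $X_m$, output
$$\{y\in C_m(X_m):U<q^1_m\}\ \cup\ \{y\notin C_m(X_m):U<q^0_m\}.$$

### 4.1 Finite Sample Guarantees

**Theorem 4.** *The following hold under every distribution $\mathcal D$.*

*(i) Algorithm 1 has coverage error at most $\eta$.*

*(ii) If $\eta\ge3\delta$, or if $\eta=0$ and $\delta\le\gamma/(d\kappa)$, then its excess length is at most $700\gamma/a$.*

Take $\gamma=a\varepsilon/700$. The choice $\delta=\eta/3$ gives Theorem 1(i). The choice $\delta=\gamma/(d\kappa)$ gives the upper bound of Theorem 2.

**Remark 2.** The hard distributions of Section 3 have ill-conditioned features, and this is necessary. For any $\mathcal F$ and $M\ge1$, run the algorithm with $\eta=0$ and $\delta=\gamma/M$. Coverage is then exact under every distribution. The excess length is $O(\gamma/a)$ under every distribution for which $\|f\|_\infty\le M\,P|f|$ on $\mathcal F$. The proof is at the end of Appendix D.

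## 5 Conclusion and Discussion

At the population level, duality reconciles conditional validity with optimal length [1]. With $n$ samples, the worst-case product of the two errors is of order $d/n$. The cost of exact validity is set by how badly the shift class can interpolate.

Two quantitative gaps remain: the factor $\log^2(1/\varepsilon)$ in the learning term, and the factor $d^2$ in Theorem 2. We have not optimized the dependence on $\alpha$, and we assume a label space of finite length. The algorithm is randomized, may return empty or full sets, and requires empirical minimization over $\mathcal C$; we make no claim about its running time. Finally, the product lower bound comes from uncertainty about $\mathcal D_X$ alone. It would be useful to know how much of this cost can be paid with unlabeled data.

## A Outline

Appendix B collects technical lemmas. Appendix C proves the lower bounds and the statements about $\kappa$. Appendix D proves Theorem 4, and with it the upper bounds.

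## B Technical Lemmas

The first lemma is the level-set identity of [1], written for randomized sets.

**Lemma 5.** *Suppose that $Y$ given $X$ has $\nu$-density $p(y|x)$. Let $f\in\mathcal F$ and $C(x)=\{y:f(x)p(y|x)\ge1\}$, and suppose that $e(g,C)=0$ for all $g\in\mathcal F$. Then, for every $\psi$,*
$$L(\psi)-L(C)-e(f,\psi)=\mathbb E\int\big|1-f(X)p(y|X)\big|\,\big|\psi(X,y)-\mathbf 1[y\in C(X)]\big|\,d\nu(y).$$
*In particular, $C$ is shortest among all valid $\psi$.*

*Proof.* We have $L(\psi)-e(f,\psi)=\mathbb E\int(1-fp)\psi\,d\nu+\tau Pf$. Subtract the same identity for $C$. The factors $1-fp$ and $\psi-\mathbf 1_C$ never have opposite signs. ∎

The next lemma is a form of Assouad's bound.

**Lemma 6.** *Let $(\mathcal D_\omega)$ be indexed by $\omega\in\{0,1\}^K$. Suppose that $\chi^2(\mathcal D_{\omega'}\|\mathcal D_\omega)\le1/(2n)$ whenever $\omega'$ is obtained from $\omega$ by changing one $0$ to $1$. For any statistics $T_k\in[0,1]$ of $n$ samples, some $\omega$ satisfies*
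$$\frac1K\sum_k\mathbb E_\omega|T_k-\omega_k|\ge\frac14.$$

*Proof.* By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, neighboring product laws are within total variation distance $1/2$. So $\mathbb E_\omega T_k+\mathbb E_{\omega'}(1-T_k)\ge1/2$ for neighbors in coordinate $k$. Average over $\omega$ and $k$. ∎

**Lemma 7.** *Let $\hat P$ be the empirical mean of $m$ i.i.d. copies of $(X,\xi)$, where $|\xi|\le1$. Define*
$$Z=\sup_{f\in\mathcal F,\ Pf^2\le1}\big|(\hat P-P)(f\xi)\big|,\qquad W=\sup_{f\in\mathcal F,\ Pf^2\le1}\big|(\hat P-P)|f|\big|.$$
*Then $\mathbb EZ^2\le d/m$ and $\mathbb EW^2\le16d/m$.*

*Proof.* Functions with $Pf^2=0$ vanish on the sample almost surely, so we work modulo them. In an $L^2(P)$-orthonormal basis $(g_j)$, we have $Z^2=\sum_j((\hat P-P)(g_j\xi))^2$. Each term has mean at most $1/m$.

For $W$, apply symmetrization and then the contraction principle [24, Theorem 4.12] with the convex function $t\mapsto t^2$. Each costs a factor $4$. What remains is $\mathbb EZ^2$ with $\xi$ an independent random sign. ∎

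We always combine Lemma 7 with the inequality $Pf^2\le\|f\|_\infty P|f|$.

**Lemma 8.** *If $X$ is independent of $S_1$, then $\mathbb E\|r_X\|_Q^2\le2d$.*

*Proof.* Let $Q$ also denote the matrix of $\langle\cdot,\cdot\rangle_Q$ in the coordinates $\beta$. Put
$$v=\|r_X\|_Q^2/m=\Phi(X)^\top(mQ)^{-1}\Phi(X).$$
Since $f(x)^2\le(d/\delta)\|f\|_Q^2$, we have $v\le d/(\delta m)\le1$. The Sherman–Morrison formula gives
$$\frac v2\le\frac v{1+v}=\Phi(X)^\top\big(mQ+\Phi(X)\Phi(X)^\top\big)^{-1}\Phi(X).$$
The right side is the ridge leverage of $X$ among $m+1$ exchangeable points. These leverages sum to at most $d$, so $\mathbb Ev\le2d/(m+1)$. ∎

Fix points $X_1,\dots,X_m$. The *support* of $f\in\mathcal F$ is $\{i:f(X_i)\ne0\}$. Call $f$ *elementary* if its support is minimal under inclusion among the nonempty supports. We use the following theorem of Rockafellar [22]: on these points, every $f\in\mathcal F$ is a sum of elementary functions, each of which has the sign of $f$ throughout its own support.

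**Lemma 9.**

*(i) $\sum_i1/m_i\le d$.*

*(ii) If $f$ is elementary with support size $m'$, then some $g\in\mathcal F$ agrees with $f$ at all $X_i$ and satisfies $\|g\|_\infty\le(\kappa/m')\sum_i|f(X_i)|$.*

*Proof.* (i) Order the indices at random. Call $i$ new if $\Phi(X_i)$ lies outside the span of its predecessors. At most $d$ indices are new. An index $i$ is new whenever it comes first in the support of a fixed function attaining $m_i$, and this has probability $1/m_i$.

(ii) Let $i$ minimize $|f(X_i)|$ over the support. Among the sample points where $f$ vanishes, take a maximal set with independent feature vectors. Adding $X_i$ preserves independence, because $f(X_i)\neq0$. Extend the resulting set to a basis in $\mathcal X$.

Let $\ell$ be the Lagrange function of $X_i$, and put $g=f(X_i)\ell$. Then $f-g$ vanishes at $X_i$ and at every sample zero of $f$. By minimality, it vanishes on the whole sample. Finally, $\|g\|_\infty\le\kappa|f(X_i)|$, and $|f(X_i)|$ is at most the average of $|f|$ over the support. ∎

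## C Proofs of Section 3

### C.1 The basic construction

A *block of size $\lambda>1$* consists of distinct points $x_0,x_1,\dots,x_r$, nonzero numbers $b_1,\dots,b_r$, and a function $g\in\mathcal F$, such that
$$\Phi(x_0)=\sum_{j\ge1}b_j\Phi(x_j),\qquad\sum_{j\ge1}|b_j|=\lambda,\qquad g(x_j)=\sigma_j:=\operatorname{sign}b_j\quad(j\ge1).$$
It follows that $g(x_0)=\lambda$.

**Proposition 10.** *Suppose there are $K\le V$ disjoint blocks of size $\lambda$, and that the function $g_k$ of each block vanishes on the other blocks. Suppose also that $\|\sum_k\omega_kg_k\|_\infty\le\Gamma$ for all $\omega\in\{0,1\}^K$. If $\varepsilon+\Gamma\eta\le a/100$, then*
$$N(\varepsilon,\eta)\ge\frac{a^2K\lambda}{10^4(\varepsilon+\Gamma\eta)^2}.$$

*Proof.* Let $\rho=100(\varepsilon+\Gamma\eta)/a\le1$, and take $\mathcal Y=[0,1]$ with Lebesgue measure.

*Labels.* The law of $Y$ given $X$ does not depend on $\omega$. At the point $x_0$ of each block, $Y$ is uniform on $[0,1/8]$. At $x_j$, $j\ge1$, the density $p$ is supported on three consecutive intervals starting at $0$. On these, $1/p$ equals
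$$\frac18,\qquad\frac12+\frac{\sigma_j}8,\qquad\frac78,$$
respectively. The endpoints of the middle interval $I_j$ are the quantiles of levels $\tau-\sigma_ja/2$ and $\tau-\sigma_j(1-\rho)a/2$. Thus $I_j$ has conditional probability $a\rho/2$. The three intervals fit inside $[0,1]$ because $p>1$ on them.

*Covariates.* Under $\mathcal D_\omega$, each block has mass $1/K$. Within block $k$, the masses are proportional to $|b_j|$ at $x_j$ and to $z(1-\rho\omega_k)$ at $x_0$, where $z=a/(2\alpha)\le1/2$.

*The optimal sets.* Put
$$f_\omega=\frac12+\frac14\sum_k\omega_kg_k,\qquad C_\omega(x)=\{y:f_\omega(x)p(y|x)\ge1\},$$
with $C_\omega(x)=\{0\}$ off the blocks. Since $\Gamma\ge\lambda>1$, we have $\|f_\omega\|_\infty\le\Gamma$.

In block $k$ we have $f_\omega(x_j)=1/2+\omega_k\sigma_j/4$. Hence $C_\omega(x_j)$ contains the first interval and excludes the third, and flipping $\omega_k$ flips whether it contains $I_j$. The coverage of $C_\omega$ is
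$$\tau-\sigma_j(1-\rho\omega_k)\,a/2\ \text{ at }x_j,\qquad 1\ \text{ at }x_0.$$
The contribution of block $k$ to $\mathbb E[\Phi(X)(\mathbf 1[Y\in C_\omega(X)]-\tau)]$ is therefore proportional to
$$\frac a2(1-\rho\omega_k)\Big(\Phi(x_0)-\sum_jb_j\Phi(x_j)\Big)=0.$$
Take $\mathcal C=\{C_\omega\}$. This class has $2^K$ members, so its VC dimension is at most $K$. Each member has the form $[0,h(x)]$. By Lemma 5, $L^*(\mathcal D_\omega)=L(C_\omega)$.

*Reduction to testing.* Suppose a procedure achieves $(\varepsilon,\eta)$ with $n\le K\lambda/\rho^2$ samples. Let $\hat\psi$ be its inclusion probability given the sample. For block $k$, define
$$T_k=\sum_{j\ge1}\frac{|b_j|}\lambda\cdot\frac1{|I_j|}\int_{I_j}\big|\hat\psi(x_j,y)-\mathbf 1[y\in C_{\mathbf 0}(x_j)]\big|\,dy\ \in[0,1].$$
Replacing $C_{\mathbf 0}$ by $C_\omega$ in this expression gives $|T_k-\omega_k|$.

On $I_j$ we have $|1-f_\omega p|=p/8$. Also,
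$$\Pr(X=x_j)\ge\frac{|b_j|}{K(\lambda+1/2)}\ge\frac{2|b_j|}{3K\lambda}.$$
Taking expectations in Lemma 5 therefore gives, for every $\omega$,
$$\varepsilon+\Gamma\eta\ge\frac{a\rho}{24K}\sum_k\mathbb E_\omega|T_k-\omega_k|.\tag{2}$$

*Indistinguishability.* Let $\pi_0$ and $\pi_1$ be the share of $x_0$ in block $k$ when $\omega_k=0$ and $\omega_k=1$. Then $0\le\pi_0-\pi_1\le\rho\pi_0$ and $\pi_0/(1-\pi_0)=z/\lambda$. Neighboring distributions thus satisfy
$$\chi^2=\frac{(\pi_0-\pi_1)^2}{K\pi_0(1-\pi_0)}\le\frac{\rho^2}{2K\lambda}\le\frac1{2n}.$$
Lemma 6 and (2) give $\varepsilon+\Gamma\eta\ge a\rho/96$, which contradicts the choice of $\rho$. ∎

Any basis with $\Lambda=\Lambda(\mathbf x)>1$ yields a block. Choose $x_0$ with $\sum_j|\ell_j(x_0)|$ close to $\Lambda$. Put $b_j=\ell_j(x_0)$, discard the zero terms, and let $g=\sum_j\sigma_j\ell_j$. Then $\|g\|_\infty\le\Lambda$. Applying Proposition 10 with $K=1$ and passing to the limit gives
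$$N(\varepsilon,\eta)\ge\frac{a^2\Lambda}{10^4(\varepsilon+\Lambda\eta)^2}\qquad\text{whenever }\varepsilon+\Lambda\eta\le a/100.\tag{3}$$

We also need another formula for $\Lambda$. Let $\|\cdot\|_*$ be the norm on $\mathbb R^d$ whose unit ball is the closed convex hull of $\pm\Phi(\mathcal X)$. Then $\Lambda(\mathbf x)$ is the operator norm, from $\|\cdot\|_*$ to $\|\cdot\|_1$, of the coordinate map of the basis. Hence
$$\frac1{\Lambda(\mathbf x)}=\min_{\|b\|_1=1}\Big\|\sum_jb_j\Phi(x_j)\Big\|_*.\tag{4}$$

### C.2 Proof of Theorem 1

Part (i) follows from Theorem 4.

**Part (ii), the product term.** Let $u_1,\dots,u_d$ be the vertices of the simplex. Put $K=\lfloor d/2\rfloor$, $\lambda=2\varepsilon/\eta$ and $t=2/(\lambda+1)$. Block $k$ consists of
$$x_0=u_{2k},\qquad x_1=u_{2k-1},\qquad x_2=(1-t)u_{2k-1}+tu_{2k},$$
with $b=(1-1/t,\ 1/t)$ and $g_k(x)=\langle\lambda u_{2k}-u_{2k-1},x\rangle$. Proposition 10 applies with $\Gamma=\lambda$, and gives $N\gtrsim d/(\varepsilon\eta)$.

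Here $f_\omega\ge1/4$ on the whole simplex. The derivation of (2) used only $\mathbb E\,e(f_\omega,\hat\psi)\ge-\eta\|f_\omega\|_\infty$. This proves the one-sided claim of Remark 1 for this term.

**Part (ii), the learning term.** Let $X$ be uniform on $V$ points, let $\omega\in\{0,1\}^V$, and put $\rho=40\varepsilon/a\le1/2$. At the $k$-th point, $Y$ has constant density on each of four fixed disjoint intervals:

- One interval has mass $\tau-a/2$ and density $8$.
- Two intervals $I_0,I_1$ each have length $(1-\rho/2)a/4$. The interval $I_{\omega_k}$ has mass $a/2$, and the other has mass $(1-\rho)a/2$.
- The last interval carries the remaining mass at density $1$.

All four densities are at least $1$, so the intervals fit in $[0,1]$. The sets $C_\omega=\{p\ge2\}$ have coverage $\tau$ at every point, so they are valid. Take them as $\mathcal C$.

Each of $I_0,I_1$ satisfies $\int|1-p/2|\,dy=a\rho/8$. Let $T_k$ be the average of $|\hat\psi-\mathbf 1_{C_{\mathbf 0}}|$ over $I_0\cup I_1$ at the $k$-th point. Lemma 5 with the nonnegative shift $f=1/2$ gives
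$$2\varepsilon\ge\varepsilon+\eta\ge\frac{a\rho}{4V}\sum_k\mathbb E_\omega|T_k-\omega_k|.$$
Neighboring distributions have $\chi^2\le3a\rho^2/(2V)\le\rho^2/V$. If $n\le V/(2\rho^2)$, then Lemma 6 gives $2\varepsilon\ge a\rho/16=2.5\varepsilon$, a contradiction. Hence $N\gtrsim V/\varepsilon^2$.

**Part (iii).** The right side of (4) is continuous on the connected set $\Phi(\mathcal X)^d$. It vanishes when two of the points coincide.

Now choose a basis whose determinant is, in absolute value, at least half the supremum over all bases. Cramer's rule gives $|\ell_j|\le2$, so (4) is at least $1/(2d)$ there. By the intermediate value theorem, some basis has $\Lambda=\varepsilon/\eta$. Apply (3). ∎

### C.3 Proof of Theorem 2

The upper bound follows from Theorem 4. For the lower bound, put $\eta=0$ in (3) and take the supremum over bases.

If $\Phi(\mathcal X)$ is finite, then $\kappa<\infty$. Otherwise, being bounded, $\Phi(\mathcal X)$ contains distinct vectors $\Phi(x),\Phi(x')$ that are arbitrarily close. They are linearly independent because $\mathcal F$ contains the constants. By (4), any basis containing $x$ and $x'$ has
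$$\Lambda\ge\frac2{\|\Phi(x)-\Phi(x')\|_*}.$$
Hence $\kappa=\infty$ and $N(\varepsilon,0)=\infty$. ∎

### C.4 Proof of Corollary 3

**Part (i).** Identify a pair of levels with an edge of the complete bipartite graph $K_{k,k}$. Bases are spanning trees. The feature vector of any edge is the alternating sum of the feature vectors along the tree path joining its endpoints. This path has at most $2k-1$ edges.

**Part (ii).** Label the levels $0,\dots,k$, and fix $1\le j\le k$. Consider functions with intercept $\beta_0$ and coefficient $\beta_{l,i}$ on level $i\in\{1,\dots,j\}$ of attribute $l\in\{1,2,3\}$. All other coefficients are zero. Prescribe values at the $3j+1$ points
$$(0,0,0),\quad(1,0,0),\quad(i,i,0),\ (i,0,i)\ \ (1\le i\le j),\quad(i+1,i,i)\ \ (1\le i<j).$$
These values determine the coefficients recursively. If they lie in $[-1,1]$, then
$$|\beta_0|\le1,\qquad|\beta_{1,1}|\le2,\qquad|\beta_{2,i}|,\,|\beta_{3,i}|\le|\beta_{1,i}|+2,\qquad|\beta_{1,i+1}|\le2|\beta_{1,i}|+6.$$
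So $|\beta_{1,i}|\le2^{i+2}-6$, and the absolute values of all coefficients sum to at most $24\cdot2^j$.

Now prescribe $1$ at $(1,0,0)$ and $0$ at the other points. Then $\beta_0=0$, $\beta_{1,i}=2^{i-1}$ and $\beta_{2,i}=\beta_{3,i}=-2^{i-1}$. This Lagrange function equals $-2^j$ at $x_0=(0,j,j)$.

Indicators of levels above $j$ vanish at $x_0$ and at all the listed points. The expansion of $\Phi(x_0)$ in the listed points therefore holds for the full feature vector. It gives a block with
$$\lambda\ge2^j,\qquad\Gamma=24\cdot2^j.$$
The same block works for $3k$ binary attributes: encode each nonzero level by one bit. The bound $\Gamma$ holds on the whole cube, since it bounds the sum of the absolute coefficients.

Finally, take the largest $j$ with $2^j\le\min(2^k,2\varepsilon/\eta)$. Then $\Gamma\eta\le48\varepsilon$, and Proposition 10 gives the claim.

**Part (iii).** Here $\Phi(x)=(1,x)$ on $\{0,1\}^k$. Each $\ell_j(x)$ is a ratio of determinants of $0/1$ matrices of order $k+1$. Hadamard's inequality gives $\kappa\le(k+1)^{(k+3)/2}$.

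Alon and Vu [21] proved that there are invertible $k\times k$ matrices with entries in $\{0,1\}$ whose inverses have an entry of absolute value $k^{(1/2+o(1))k}$. The columns of such a matrix, together with the origin, form a basis. The entries of the inverse are values of its Lagrange functions at the coordinate vectors. So $\kappa\ge k^{(1/2+o(1))k}$, and Theorem 2 completes the proof. ∎

## D Proofs of Section 4

### D.1 The best responses

**Lemma 11.** *With probability at least $1-\gamma$ over $S_0$, every $f\in\mathcal F$ satisfies*
$$L(C_f)-e(f,C_f)\le L^*+16\gamma\,(1+P|f|).$$

*Proof.* Consider all sets of triples $(x,y,y')$ of the forms
$$\{u<f(x)\le v,\ y'\in C(x)\}\qquad\text{and}\qquad\{u<f(x)\le v,\ y\notin C(x)\},$$
where $f\in\mathcal F$, $C\in\mathcal C^+$ and $u,v\in\mathbb R$. By Sauer's lemma, their growth function $\Pi$ satisfies
$$\log\Pi(2n_0)=O\Big((V+d)\log\frac{n_0}{V+d}\Big).$$
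Put $b=n_0^{-1}\log(8\Pi(2n_0)/\gamma)$. Since $J+1\le\log_2(1/\gamma)$, a large enough universal constant $A$ ensures $16(J+1)b\le\gamma^2$.

The relative deviation inequalities of Vapnik and Chervonenkis [23, Theorem 5.1] state that, with probability at least $1-\gamma$, all such sets $E$ satisfy
$$PE-P_0E\le2\sqrt{b\,PE},\qquad P_0E-PE\le2\sqrt{b\,P_0E}.$$
On this event, for every $t\in(0,1)$,
$$(1-t)PE\le P_0E+b/t,\qquad(1-t)P_0E\le PE+b/t.\tag{5}$$

On $A_j$ we can write $f(x)=\int_0^{2^j}\mathbf 1[f(x)>u]\,du$. Hence $\varphi_{j,C}$ is a nonnegative mixture of indicators of these sets, of total weight at most $2^{j+1}$. So (5) holds for $\varphi_{j,C}$ with $2^{j+1}b$ in place of $b$.

Take $t=\gamma2^j\le1/2$, and let $\hat\varphi$ be the loss of the empirical minimizer. Using both inequalities gives
$$(1-t)^2P\hat\varphi\le\inf_CP\varphi_{j,C}+4b/\gamma.$$
The infimum is at most $P(A_j)$, because the full set is available. Also $(1-t)^{-2}\le1+6t\le4$. Therefore
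$$P\hat\varphi-\inf_CP\varphi_{j,C}\le6\gamma2^jP(A_j)+16b/\gamma.\tag{6}$$

For any set map $C$,
$$L(C)-e(f,C)=\mathbb E\big[\nu(C(X))+f(X)\mathbf 1[Y\notin C(X)]\big]-\alpha Pf.$$
On $\{f\le0\}$, the empty set minimizes the integrand. On $\{f>2^J\}$, the full set loses at most $\Pr(f>2^J)\le4\gamma P|f|$.

Sum (6) over $j$, using $\sum_j2^jP(A_j)\le1+2P|f|$. This shows that the objective of $C_f$ exceeds $\inf_{C\in\mathcal C^+}\{L(C)-e(f,C)\}$ by at most $7\gamma+16\gamma P|f|$. By linearity, that infimum is at most $L^*$. ∎

### D.2 The gradient steps

Let $\bar\psi$ be the average of $C_{f_1},\dots,C_{f_m}$, and define
$$\Theta=\frac1R\sup_{f\in\mathcal B}\big\{-e(f,\bar\psi)-\delta\|f\|_\infty\big\}\ \ge0.$$
By homogeneity and symmetry,
$$|e(f,\bar\psi)|\le\Theta\,|f|_{P_1}+\delta\|f\|_\infty\qquad\text{for all }f\in\mathcal F.\tag{7}$$
The violation $\Theta$ need not be small. The next lemma shows that, in expectation, any violation saves enough length to pay for its repair.

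**Lemma 12.** $\mathbb E[L(\bar\psi)+R\Theta]\le L^*+(17+104R)\gamma$.

*Proof.* For $f\in\mathcal B$,
$$\|f\|_Q^2\le\|f\|_\infty|f|_{P_1}\le R\|f\|_\infty,\qquad\text{so}\qquad\frac{\|f\|_Q^2}{2sm}\le\frac\delta2\|f\|_\infty.\tag{8}$$
Since projection is nonexpansive,
$$\|f_{t+1}-f\|_Q^2\le\|f_t-f\|_Q^2-2s\,\xi_t\{f_t(X_t)-f(X_t)\}+s^2\|r_{X_t}\|_Q^2.$$
Summing over $t$ and using (8) gives
$$-\frac1m\sum_t\xi_tf(X_t)\le-\frac1m\sum_t\xi_tf_t(X_t)+\frac\delta2\|f\|_\infty+\frac s{2m}\sum_t\|r_{X_t}\|_Q^2.\tag{9}$$

Let $\mathbb E_t$ denote expectation given $S_0$, $S_1$ and the first $t-1$ points of $S_2$. Put
$$G=\frac1m\sum_t\big(\xi_tr_{X_t}-\mathbb E_t[\xi_tr_{X_t}]\big).$$
Martingale differences are orthogonal, so Lemma 8 gives $\mathbb E\|G\|_Q^2\le2d/m$. By (8),
$$\frac1m\sum_t\xi_tf(X_t)-e(f,\bar\psi)=\langle G,f\rangle_Q\le\frac\delta2\|f\|_\infty+\frac{sm}2\|G\|_Q^2.$$
Add this to (9), take the supremum over $\mathcal B$, and take expectations. Since $\mathbb E_t[\xi_tf_t(X_t)]=e(f_t,C_{f_t})$ and $2sd\le2R\gamma$, we obtain
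$$\mathbb E[L(\bar\psi)+R\Theta]\le\frac1m\sum_t\mathbb E\big[L(C_{f_t})-e(f_t,C_{f_t})\big]+2R\gamma.\tag{10}$$

Let $W_1$ be the variable $W$ of Lemma 7 for $S_1$. From $P|f|\le P_1|f|+W_1\sqrt{\|f\|_\infty P|f|}$ we get
$$P|f|\le2P_1|f|+W_1^2\|f\|_\infty\le R(2+W_1^2/\delta)\qquad(f\in\mathcal B).$$
The right side is independent of $S_0$, and its mean is at most $R(2+16\gamma)\le6R$.

Outside the event of Lemma 11, we still have $L(C_f)-e(f,C_f)\le1+P|f|$. Each summand in (10) is therefore at most $L^*+17\gamma(1+6R)$. ∎

### D.3 Proof of Theorem 4

In this subsection, indices refer to $S_3$, and $c_m=\mathbf 1[Y_m\in C_m(X_m)]$ is the true, unobserved indicator. Given $S_0,S_1,S_2$, the pairs $(X_i,c_i)$, $i\le m$, are i.i.d. The conditional mean of $f(X_i)(c_i-\tau)$ is $e(f,\bar\psi)$.

**Part (i).** Let $q$ solve the Calibration Problem for the true vector $c$. Given everything except $U$, the output covers $Y_m$ with probability $q_m$. The weights and the solution are equivariant under permutations of the pairs. Hence
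$$\mathbb E[f(X_m)(q_m-\tau)]=\mathbb E\Big[\frac1m\sum_if(X_i)(q_i-\tau)\Big].$$
The right side is at most $\eta\|f\|_\infty$ in absolute value.

**Part (ii).** The expected length of the output is at most
$$\mathbb EL(\bar\psi)+\mathbb Eq_m^0.\tag{11}$$
Let $c^0$ be $c$ with its last entry replaced by $0$. If $\theta$ is feasible for $c^0$, then $q^0_m\le\theta w_m$. It therefore suffices to exhibit a small feasible $\theta$.

*Step 1: the residual on the sample.* Let $W_3$ and $Z$ be the variables of Lemma 7 for the pairs $(X_i,c_i-\tau)$. Define the event
$$\mathcal E=\{W_1^2\le\delta,\ W_3^2\le\delta\}.$$
Markov's inequality gives $\Pr(\mathcal E^c)\le32\gamma$. On $\mathcal E$, for $j=1,3$,
$$\big|P_j|f|-P|f|\big|\le\sqrt{\delta\|f\|_\infty P|f|}\le\tfrac12|f|_P.$$
Consequently $|f|_P\le2|f|_{P_3}$ and $|f|_{P_1}\le3|f|_{P_3}$. It follows that
$$\big|P_3[f(c-\tau)]-e(f,\bar\psi)\big|\le Z\sqrt{\|f\|_\infty P|f|}\le\frac{Z^2}\delta|f|_{P_3}+\frac\delta2\|f\|_\infty.$$
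Passing from $c$ to $c^0$ changes the empirical mean by at most $\|f\|_\infty/m\le\delta\|f\|_\infty/2$.

Put $\Delta=3\Theta+Z^2/\delta$. Together with (7), these bounds give $|P_3[f(c^0-\tau)]|\le\Delta|f|_{P_3}+2\delta\|f\|_\infty$. Hence, on $\mathcal E$,
$$\big|P_3[f(c^0-\tau)]\big|\le\Delta\,P_3|f|+3\delta\|f\|_\infty\qquad\text{for all }f\in\mathcal F.\tag{12}$$
Indeed, for $\Delta\le1$ this follows from the preceding bound, and for $\Delta>1$ it is trivial.

*Step 2: a feasibility criterion.* For a given $\theta$, define
$$H(f)=\max\big\{P_3[f(q-\tau)]:\ q\in[0,1]^m,\ |q_i-c_i^0|\le\theta w_i\text{ for all }i\big\}.$$
By the minimax theorem, $\theta$ is feasible if and only if $H(f)\ge-\eta\|f\|_\infty$ for all $f\in\mathcal F$.

Suppose that $\theta w_i\ge u\ge0$ on the support of $f$. If $u\ge1$, choose $q_i=\tau$ there. If $u<1$, choose $q_i=(1-u)c_i^0+u\mathbf 1[f(X_i)>0]$ there. Since $t(\mathbf 1[t>0]-\tau)\ge a|t|$ for all real $t$, these choices show that
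$$H(f)\ge\min\Big\{0,\ au\,P_3|f|-\big|P_3[f(c^0-\tau)]\big|\Big\}.\tag{13}$$

*Step 3: on $\mathcal E$, the value $\bar\theta=(\Delta+3\gamma)/a$ is feasible.* If $\eta\ge3\delta$, this follows from (12) and (13) with $u=\bar\theta$.

Now let $\eta=0$ and $\delta\le\gamma/(d\kappa)$. The maximum defining $H$ is over a product of intervals. So $H(f)$ is a sum of functions of the single values $f(X_i)$, each linear on both half-lines. Hence $H$ is additive over Rockafellar's decomposition, and it suffices to prove $H(f)\ge0$ for elementary $f$.

Let $f$ be elementary with support size $m'$. Apply (12) to the function $g$ of Lemma 9(ii). This gives
$$\big|P_3[f(c^0-\tau)]\big|\le\Big(\Delta+\frac{3\gamma m}{d\,m'}\Big)P_3|f|.$$
On the support of $f$ we have $m_i\le m'$. So (13) applies with $u=\bar\theta\,(1+m/(dm'))$, and it yields $H(f)\ge0$.

*Step 4: the cost of calibration.* The variable $\bar\theta$ is symmetric in the true pairs $(X_i,c_i)$. By Lemma 9(i), the average weight is at most $2$. Exchangeability gives $\mathbb E[\bar\theta w_m]\le2\,\mathbb E\bar\theta$. Since $\mathbb EZ^2/\delta\le\gamma$ and $R=6/a$,
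$$\mathbb Eq_m^0\le\Pr(\mathcal E^c)+2\,\mathbb E\bar\theta\le32\gamma+R\,\mathbb E\Theta+8\gamma/a.$$
Substitute this into (11) and apply Lemma 12. The excess length is at most
$$(49+632/a)\,\gamma\le700\gamma/a.\qquad∎$$

**Proof of Remark 2.** Exact coverage is Theorem 4(i). On $\mathcal E$,
$$\|f\|_\infty\le M\,P|f|\le2M\,P_3|f|+2\gamma\|f\|_\infty,$$
so $\|f\|_\infty\le4M\,P_3|f|$. The right side of (12) is then at most $(\Delta+12\gamma)P_3|f|$. By (13), the value $(\Delta+12\gamma)/a$ is feasible. Step 4 applies with this value in place of $\bar\theta$. ∎
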